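# Student's bound without Hilbertian geometry: least favourable rank and self-normalized measure-theoretic inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a metric space with no Hilbertian embedding, discrepancies between measures lead to supremum norms and $L^p$-norms of Gaussian fields with unknown covariance. We ask whether the critical value computed for a rank-one covariance can be valid for every covariance and every such norm. For Student's normalization it is. If $X_0,\dots,X_n$ are iid centred Gaussian elements of any separable Banach space and $c\ge2$, then $\|X_0\|$ exceeds $c$ times the root mean square of $\|X_1\|,\dots,\|X_n\|$ with probability at most $\mathbb P(|t_n|>c)$. In particular, the Székely–Bakirov tail bound for quadratic forms holds for all norms when $c\ge2$. The proof rests on a stability form of the Gaussian S-inequality and a second-order dilation inequality, both dimension-free and exact for strips. We obtain tests and confidence intervals for metric-space-valued processes that require no covariance estimate.

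***AMS subject classification:*** Primary 60E15, 60G15; Secondary 52A40, 60B11, 62G10, 62M10.

## 1. Introduction

Van Delft [17] compares measures on a metric space $S$ through the functions $f_{y,r}=e^{-r\,d_S(\cdot,y)}$, which separate measures whenever balls do. The resulting statistics converge to supremum norms or $L^p$-norms of a Gaussian field with unknown covariance, typically of infinite rank.

A remark in [17] points out that the self-normalized tests of [18] were calibrated as though the limiting field had rank one. It attributes their good behaviour to fast spectral decay. This suggests a question that involves no spectral assumption:

*Is there a self-normalization for which rank one is the least favourable case, whatever the covariance and whatever the norm?*

For normalization by a range this fails, and the size can approach one (Example 3.4). We show that Student's normalization succeeds. For iid centred Gaussian elements of any separable Banach space,
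$$
\mathbb P\Big(\|X_0\|>c\Big(\frac1n\sum_{j=1}^n\|X_j\|^2\Big)^{1/2}\Big)\le\mathbb P(|t_n|>c),\qquad n\ge1,\ c\ge2,
$$
with equality in rank one. The two-sided $t$-table is therefore valid at all levels up to $0.045$ for every $n$, and at level $0.05$ for $n\le60$. The threshold $2$ is probably not optimal, but it cannot be lowered below $\sqrt{\pi/2}$.

The closest earlier results are of two kinds. Székely and Bakirov [16] proved the case $n=\infty$ for Hilbert norms and $c\ge1.24$. There the squared norm is a weighted sum of $\chi^2$ variables, a representation that a supremum does not have. For general norms, the S-inequality of Latała and Oleszkiewicz [7] gives the sharp tail relative to a *quantile* of the norm. It yields the display above when $c^2\ge n$, which at level $0.05$ means $n\le5$.

For larger $n$, the S-inequality alone allows the quantiles of the norm to follow those of $|g|$, with $g$ standard normal, up to some level and then to stop growing. Such a law would violate the bound. Our main work is to exclude this behaviour by estimates whose errors vanish in rank one.

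Section 2 proves these geometric estimates. Section 3 deduces the bound and applies it to the discrepancy measures of [17].

## 2. Geometric framework and dilation inequalities

Let $\gamma_d$ be the standard Gaussian measure and $|\cdot|$ the Euclidean norm. Let $\varphi$ and $\Phi$ be the normal density and distribution function, and put $\Psi=2\Phi-1$. We use the following known results.

* **Ehrhard's inequality** [5]. The function $\Phi^{-1}\circ\gamma_d$ is concave under Minkowski combinations of convex sets.
* **Isoperimetry** [2, 15]. Passing to the $\delta$-neighbourhood of a set increases $\Phi^{-1}\circ\gamma_d$ by at least $\delta$.
* **The S-inequality** [7]. If $L\subset\mathbb R^d$ is symmetric and convex with $\gamma_d(L)=\Psi(x)$, then $\gamma_d(sL)\ge\Psi(sx)$ for $s\ge1$. Differentiating at $s=1$ gives $\int_L(d-|\omega|^2)\,d\gamma_d\ge2x\varphi(x)$.
* **Prékopa's theorem** [12]. Marginals of log-concave functions are log-concave.
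* **Sampford's inequality** [14]. For $\Lambda=\Phi/\varphi$, the function $1/\Lambda$ is convex. Equivalently, $\Lambda\Lambda''\le2\Lambda'^2$.

Since $\Lambda(v)=\int_0^\infty e^{vs-s^2/2}ds$, both $\Lambda(v)$ and $v\Lambda(v)=\Lambda'(v)-1$ are increasing. For $x>0$ put
$$
D(x)=\frac{2x\varphi(x)}{\Psi(x)}=1-\mathbb E\big[g^2\,\big|\,|g|\le x\big],\qquad q(x)=-\frac{xD'(x)}{D(x)}=x^2+D(x)-1 .
$$
The ratio $(1-D)/x^2$ is the second moment of the density proportional to $e^{-x^2s^2/2}$ on $[0,1]$, so it decreases from $1/3$. Hence $q/x^2$ and $q/\Psi^2$ increase, and $D$ decreases. As $D(0.9)=0.7579\ldots$, we have
$$
D(x)\ge0.75,\qquad \tfrac23x^2\le q(x)\le0.71x^2,\qquad q(x)\le0.57\qquad(x\le0.9). \tag{1}
$$

Throughout this section $\|\cdot\|$ is a norm on $\mathbb R^d$, $d\ge2$. After a rotation and a scaling, $\max_{|x|=1}\|x\|=\|e_1\|=1$, and then
$$
|x_1|\le\|x\|\le|x| .
$$
For $u>0$ define
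$$
G(u)=\gamma_d(\|x\|\le u)=\Psi(a(u)),\qquad \ell(u)=\log\frac u{a(u)},\qquad m(u)=\frac{ua'(u)}{a(u)}-1=-u\ell'(u).
$$
The function $a$ is a smooth bijection of $(0,\infty)$ with $a'>0$ and $a(u)<u$.

The body $\{\|x\|\le u\}$ has inradius $u$, and the strip of the same measure has half-width $a(u)$. Thus $\ell$ measures the departure from rank one. The S-inequality says that $m\ge0$. We shall prove
$$
\frac{aa''}{a'^2}\le\frac{2\ell}{1+2\ell}\qquad\text{and}\qquad m\ge\min\Big\{\frac\ell8,\frac15\Big\}.
$$

### 2.1. Reduction to the plane

As in [7], we symmetrize the slices orthogonal to $e_1$. We then reparametrize $|x_1|$ by a Gaussian coordinate, with a free normalizing constant.

Given $w>0$ and $\lambda>\Psi(w)$, define $v$ on $(0,w]$ by $\lambda\Phi(v(x))=\Psi(x)$. By the choice of $\lambda$, the value $v(w)$ can be any real number. Put $k=xv'$ and $\Theta=xk'/k=1+xv''/v'$. Differentiation gives
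$$
k=D(x)\Lambda(v),\qquad \Theta=1-x^2+vk,\qquad x\Theta'=k^2-2x^2+\Theta(\Theta+x^2-1). \tag{2}
$$

**Lemma 2.1.**

1. *If $\Theta\le1$ on $(0,w]$, then $a(w)a''(w)/a'(w)^2\le1-\Theta(a(w))$.*
2. *If $v'\ge1$ on $(0,w]$, then $1+m(w)\ge w/k(a(w))$.*

*Proof.* For $|s|<u$ let
$$
\xi(s,u)=\Phi^{-1}\big(\gamma_{d-1}\{\omega:\|(s,\omega)\|\le u\}\big).
$$
By Ehrhard's inequality, $\xi$ is jointly concave. It is even in $s$, and hence nonincreasing in $s\ge0$. Let $U=v^{-1}$, and for $u\le w$ put
$$
A_u=\{(z,y):z<v(u),\ y<\xi(U(z),u)\}.
$$
The substitution $z=v(s)$ gives
$$
\gamma_2(A_u)=\frac1\lambda\int_0^u2\varphi(s)\Phi(\xi(s,u))\,ds=\frac{G(u)}\lambda=\Phi\big(v(a(u))\big).
$$

In case 1, $v$ is concave and $U$ is convex. Therefore $\{(z,y,u):0<u\le w,\ (z,y)\in A_u\}$ is convex. By Ehrhard's inequality, $v\circ a$ is concave on $(0,w]$. The claim is the inequality $(v\circ a)''(w)\le0$.

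In case 2, $U$ is $1$-Lipschitz. Let $(z,y)\in A_u$, $\alpha^2+\beta^2\le\delta^2$ and $u+\delta\le w$. Then $z+\alpha<v(u+\delta)$. Since $\|\cdot\|\le|\cdot|$, the slice defining $\xi(U(z+\alpha),u+\delta)$ contains the $|\beta|$-neighbourhood of the slice defining $\xi(U(z),u)$. By isoperimetry, $(z+\alpha,y+\beta)\in A_{u+\delta}$.

Isoperimetry in the plane now gives $v(a(u+\delta))\ge v(a(u))+\delta$. Hence $v'(a(w))a'(w)\ge1$, which is the claim. ∎

We repeatedly use a *crossing argument*. Suppose a $C^1$ function on an interval has negative derivative wherever it equals a given level. If it is at or above that level at the right endpoint, then it is so throughout.

### 2.2. A second-order inequality

**Proposition 2.2.** *On $(0,\infty)$ we have $aa''/a'^2\le2\ell/(1+2\ell)$. Consequently $\log a$ is concave and $(um)'\le2\ell$.*

*Proof.* Fix $w$, and choose $\lambda$ so that $\Theta(w)=1$. By (2), the equation $\Theta(x)=1$ means
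$$
v\Lambda(v)=\frac{x\Psi(x)}{2\varphi(x)} .
$$
The right side lies in $(0,x\Lambda(x))$. So at any such point $0<v<x$ and $k=x^2/v>x$, whence $x\Theta'=k^2-x^2>0$. The crossing argument for $-\Theta$ gives $\Theta\le1$ on $(0,w]$.

We claim that $F:=2\Theta^2-x\Theta'$ is nonnegative on $(0,w]$.

*The endpoint.* We have $F(w)=2+w^2-w^4/v(w)^2$. So we need $v(w)\ge rw$, where $r=w/\sqrt{w^2+2}$. Since $v\Lambda(v)$ increases, this is equivalent to
$$
re^{-r^2}\big(1+\Psi(rw)\big)\le\Psi(w). \tag{3}
$$
For $w\ge1.2$, (3) follows from $re^{-r^2}\le0.43$, $\Psi(rw)\le\Psi(w)$ and $\Psi(w)\ge0.76$.

For $w\le1.2$ we have $\Psi(rw)\le\sqrt{2/\pi}\,rw\le1.5r^2$. The left side of (3) is then at most $1.5e^{-1/3}r<1.08r$. On the other hand,
$$
\Psi(w)/r\ge\sqrt{2/\pi}\,(1-w^2/6)\sqrt{w^2+2}\ge1.12 .
$$
The middle expression is log-concave in $w^2$, so the last bound need only be checked at $w=0$ and $w=1.2$.

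*The interior.* Differentiating (2), and using $xk'=k\Theta$, gives
$$
(x\varphi F)'=2\varphi H,\qquad H=\Theta^3+x^2(2-3\Theta).
$$
As $x\to0$ we have $v\to-\infty$, $k\to0$ and $vk\to-1$. Hence $x\varphi F\to0$.

Suppose that $F<0$ on a maximal open subinterval of $(0,w)$. Then $x\varphi F$ vanishes at both ends, so $H$ is negative at some point of this interval and positive at a later one. Now $H<0$ means
$$
\Theta>\frac23\qquad\text{and}\qquad x^2>\frac{\Theta^3}{3\Theta-2}.
$$
The last fraction decreases in $\Theta\in(2/3,1]$, and $\Theta$ increases where $F<0$. So $H$ stays negative once it is negative. This contradiction proves the claim.

Where $\Theta>0$, the claim reads $x(1/\Theta)'\ge-2$. Integrating backwards from $w$ shows that $\Theta$ stays positive and that $1/\Theta(x)\le1+2\log(w/x)$. Lemma 2.1(1) gives the first assertion, and concavity of $\log a$ follows. Finally,
$$
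(um)'=1+2m-(1+m)^2\Big(1-\frac{aa''}{a'^2}\Big)\le2\ell-\frac{(2\ell-m)^2}{1+2\ell}.\qquad∎
$$

### 2.3. Stability in the S-inequality

**Proposition 2.3.** *For all $w>0$, $m(w)\ge\min\{\ell(w)/8,\,1/5\}$.*

*Proof.* Write $a,\ell,m$ for the values at $w$.

**The case $w\ge0.9$.** Define $z(x)$ by $\Lambda(z)=\Psi(x)/(2\varphi(x))$, and put $\varepsilon(x)=1-x^2+xz(x)$. Then $z<x$ and $\varepsilon<1$. By (2), $v'(x)\ge1$ if and only if $v(x)\ge z(x)$. In that case $\Theta(x)\ge\varepsilon(x)$, with equality when $v'(x)=1$.

Choose $\lambda$ so that $v'(w)=1$. Wherever $v'=1$ we have $xv''=\varepsilon-1<0$. Hence $v'\ge1$ on $(0,w]$, and Lemma 2.1(2) gives
$$
1+m\ge\frac{k(w)}{k(a)}=\exp\int_a^w\Theta(x)\,\frac{dx}x . \tag{4}
$$

We first bound $\Theta$ on $[0.9,w]$. Differentiating the definition of $z$ gives
$$
\varepsilon'=\frac{(x-z)\Lambda(z)}{x\Lambda'(z)}\,(1-\varepsilon-D).
$$
For $x\ge0.9$ we have $D<0.76$, so $\varepsilon'>0$ whenever $\varepsilon\le1/8$. Moreover,
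$$
\Lambda(-0.07)<1.1865<1.187<\frac{\Psi(0.9)}{2\varphi(0.9)},
$$
so $\varepsilon(0.9)>0.127$. Thus $\Theta\ge\varepsilon>1/8$ on $[0.9,w]$.

For $x\le0.9$ we use Sampford's inequality. Since $D\Lambda'(v)=\Theta+q$ and $\Lambda''=\Lambda+v\Lambda'$, it reads
$$
k^2+vk(\Theta+q)\le2(\Theta+q)^2 .
$$
By (1) and (2), wherever $0\le\Theta\le1/8$,
$$
x\Theta'\le2\Theta^2+q\,(3\Theta+1+2q-x^2)-2x^2\le2\Theta^2-0.775x^2 .
$$
The crossing argument gives $\Theta\ge1/8$ on $[0.205,0.9]$, and $\Theta\ge0$ on $(0,0.9]$.

If $a\ge0.205$, then (4) yields $1+m\ge e^{\ell/8}$. Otherwise it yields $1+m\ge(0.9/0.205)^{1/8}>1.2$.

**The case $w\le0.9$.** Let $K=\{\|x\|\le w\}$, and let $K'$ be its projection along $e_1$. For $\omega\in K'$ let $[l(\omega),r(\omega)]\subset[-w,w]$ be the fibre of $K$ over $\omega$. Put
$$
\tau(\omega)=\frac{\Phi(r)-\Phi(l)}{\Psi(w)}\ \text{ on }K',\qquad \tau=0\ \text{ elsewhere}.
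$$
The function $\tau$ is even and log-concave, with values in $[0,1]$. With expectations under $\gamma_{d-1}$, set
$$
Z=\mathbb E\tau=\frac{\Psi(a)}{\Psi(w)},\qquad Y=\frac{wG'(w)}{\Psi(w)}-D(w)Z=Z\big[(1+m)D(a)-D(w)\big].
$$
We bound both terms of $Z(1-Z)=\mathbb E\tau(1-\tau)+\operatorname{Var}\tau$ by multiples of $Y$.

*The first term.* The fibre of $(1+\delta)K=K+\delta K$ over $\omega\in K'$ contains $[l-\delta w,r+\delta w]$. Therefore
$$
wG'(w)\ge w\,\mathbb E\big[(\varphi(l)+\varphi(r))1_{K'}\big].
$$
The function $I=\varphi\circ\Phi^{-1}$ satisfies $I''=-1/I\le-\sqrt{2\pi}$. Hence, for $|s|\le w$,
$$
\varphi(s)\ge\varphi(w)+\sqrt{\pi/2}\,\big(\Phi(s)-\Phi(-w)\big)\big(\Phi(w)-\Phi(s)\big).
$$
Adding this at $s=l$ and $s=r$ gives $\varphi(l)+\varphi(r)\ge2\varphi(w)+\sqrt{\pi/2}\,\Psi(w)^2\tau(1-\tau)$. Consequently
$$
Y\ge h\,\mathbb E\tau(1-\tau),\qquad h=D(w)+\sqrt{\pi/2}\,w\Psi(w). \tag{5}
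$$
By (1), $h\ge1+q(w)-w^4/6\ge1+0.79\,q(w)$.

*The second term.* Write
$$
wG'(w)=\int_K(1-x_1^2)\,d\gamma_d+\int_K(d-1-|\omega|^2)\,d\gamma_d .
$$
The measure of a slice of $K$ decreases in $|x_1|$. By Chebyshev's association inequality, the first integral is at least $D(w)G(w)$.

In the second integral, apply the S-inequality to each set $\{\tau>t\}$, whose measure we call $P_t$. Note that $2x\varphi(x)\ge p-p^3$ for $p=\Psi(x)$. Indeed, the difference vanishes at $p=0$ and $p=1$, and its $p$-derivative $3\Psi(x)^2-x^2$ is first positive and then negative. Thus $Y\ge\int_0^1P_t(1-P_t^2)\,dt$. The Minkowski and Cauchy–Schwarz inequalities give
$$
\operatorname{Var}\tau\le\Big(\int_0^1\sqrt{P_t(1-P_t)}\,dt\Big)^2\le Y\int_0^1\frac{dt}{1+P_t}\le Y\Big(1-\frac Z2\Big). \tag{6}
$$

*Conclusion.* Since $q/\Psi^2$ increases,
$$
D(a)-D(w)=\int_a^wq\,\frac{d\Psi}\Psi\le q(w)\,\frac{1-Z^2}2 .
$$
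Write $q=q(w)$ and $\sigma=1/h+1-Z/2$. Together with (5) and (6), this gives
$$
mD(a)\ge(1-Z)\Big[\frac1\sigma-q\,\frac{1+Z}2\Big].
$$
Replacing $h$ by $1+0.79q$ can only lower the bracket. The bracket then decreases in $q$, since the $q$-derivative of $1/\sigma$ is at most $0.79/1.5^2<1/2$. At $q=0.57$ it equals
$$
\frac1\sigma+q\sigma-q\Big(\frac32+\frac1h\Big)\ge2\sqrt q-q\Big(\frac32+\frac1h\Big)>0.261 .
$$
Hence $m\ge0.261(1-e^{-L})$, where $L=\log(1/Z)=\int_a^wD(x)\,dx/x$.

By (1), $\ell\le4L/3$. Since $1-D(x)\le x^2/3$, also $\ell\le L+0.135$. It remains to check that
$$
0.261(1-e^{-L})\ge\min\Big\{\frac L6,\ \frac{L+0.135}8,\ \frac15\Big\}.
$$
The left side is concave and increasing, so only the corners $L=0,\ 0.405,\ 1.465$ matter. There the left side is $0,\ 0.086\ldots,\ 0.2006\ldots$, and the right side is $0,\ 0.0675,\ 0.2$. ∎

### 2.4. A quadratic envelope

Proposition 2.3 forces $a(u)/u$ to fall when $u$ moves below a given radius. Proposition 2.2 limits how fast it can rise above that radius. The next lemma balances the two effects.

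**Lemma 2.4.** *For every $t>0$ there is $\kappa_t\ge0$ such that*
$$
a(ts)\le a(t)\,s\,\exp\{\kappa_t(s^2-\tfrac34)\}\qquad\text{for all }s>0 .
$$

*Proof.* Put
$$
\eta=\min\{\ell(t)/8,1/5\},\qquad W(s)=\frac{\ell(t)-\ell(ts)}\eta,\qquad \vartheta=W'(1)=\frac{m(t)}\eta .
$$
We must find $\kappa\ge0$ with
$$
W(s)\le\kappa(s^2-\tfrac34)\qquad(s>0). \tag{7}
$$
The function $W$ increases and $W(1)=0$, so (7) always holds on $[\sqrt3/2,1]$. Since $\ell$ decreases, Proposition 2.3 shows that $W(s)-\log s$ is nondecreasing on $(0,1]$. Therefore (7) holds on all of $(0,1]$ as soon as some $s_1\in[\sqrt3/2,1]$ satisfies
$$
\log s_1-W(s_1)\ge\delta(\kappa):=\max_{s>0}\{\kappa(\tfrac34-s^2)+\log s\}=\frac{3\kappa}4-\frac{1+\log2\kappa}2 . \tag{8}
$$
The function $\delta$ is convex, and increasing for $\kappa\ge2/3$. Since $\delta(1.3)<0$, (8) holds for $\kappa=1.3$ with $s_1=1$.

Let $\chi(s)=\log s-1+1/s$ and $\psi(s)=s-1-\log s$. For $s\ge1$,
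$$
1-\frac1s\le\frac{s^2-\frac34}4,\qquad 2\Big(1-\frac1s\Big)+16\chi(s)\le1.3\,(s^2-\tfrac34), \tag{9}
$$
$$
s-1\le\frac{s^2-\frac34}3,\qquad \psi(s)\le\frac{s^2-\frac34}9 . \tag{10}
$$
The first of these four inequalities is $s^3-\frac{19}4s+4\ge0$, which holds at the minimum $s^2=19/12$. The third is $(s-\frac32)^2\ge0$. In the second and fourth, the difference of the two sides is positive at $s=1$ and has a single local minimum on $(1,\infty)$. These minima occur at $s=1.758\ldots$ and $s=3$, and exceed $0.05$ and $0.015$ respectively.

**The case $\ell(t)\le8/5$.** Take $\kappa=1.3+(\vartheta-2)_+/4$. Proposition 2.2 gives $(s^2W')'\le16-2W$. Integrating twice from $1$, and using the monotonicity of $W$, we get
$$
W(s)\le\vartheta(1-1/s)+16\chi(s)\quad(s\ge1),\qquad -W(s)\ge\frac{\vartheta(1/s-1)-16\chi(s)}{1+2\chi(s)}\quad(s\le1).
$$
The first bound and (9) prove (7) for $s\ge1$. This settles $\vartheta\le2$. The second bound gives
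$$
\log\tfrac89-W(\tfrac89)\ge0.123\,\vartheta-0.232,\qquad -W(\tfrac58)\ge0.476\,\vartheta-1.66 .
$$

For $2\le\vartheta\le8$, (8) holds with $s_1=8/9$. By convexity it suffices to check the endpoints, where $0.014>\delta(1.3)$ and $0.752>\delta(2.8)=0.738\ldots$.

For $\vartheta\ge8$ and $s\in[5/8,8/9]$, it suffices that $0.123\,\vartheta-0.232-\log s\ge\kappa(\frac34-s^2)$. This holds at $\vartheta=8$, and it persists because $(\frac34-s^2)/4<0.09$. For $\vartheta\ge8$ and $s\le5/8$, we have $-W(s)\ge0.476\,\vartheta-1.66\ge3\kappa/4$.

**The case $\ell(t)>8/5$.** Now $\eta=1/5$, and we take $\kappa=\max\{1.3,\ \vartheta/3+5/9\}$. Concavity of $\log a$ gives
$$
W(s)\le\vartheta(s-1)+5\psi(s)\qquad(s>0).
$$
By (10), this proves (7) for $s\ge1$, which again settles $\vartheta\le2$.

For $2\le\vartheta\le6$ take $s_1=\sqrt3/2$. The left side of (8) is at least $0.133\,\vartheta-0.194$. At the endpoints, $0.072>\delta(1.3)$ and $0.604>\delta(23/9)=0.6009\ldots$.

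For $\vartheta\ge6$, convexity of $\psi$ gives
$$
-W(s)\ge(\vartheta-1.94)(1-s)\ge\tfrac32\kappa(1-s)\qquad(\tfrac12\le s\le1).
$$
Since $1-s\ge\frac34-s^2$, this proves (7) on $[\frac12,1]$. For $s\le\frac12$ we have $-W(s)\ge-W(\frac12)\ge3\kappa/4$. ∎

## 3. Foundations for self-normalized inference

### 3.1. Student's bound under general norms

**Theorem 3.1.** *Let $X_0,\dots,X_n$ be iid centred Gaussian elements of a separable real Banach space, and let $N$ be a continuous seminorm. For every $c\ge\min\{2,\sqrt n\}$,*
$$
\mathbb P\Big(N(X_0)>c\Big(\frac1n\sum_{j=1}^nN(X_j)^2\Big)^{1/2}\Big)\le\mathbb P(|t_n|>c). \tag{11}
$$
*Equality holds if $X_0=gx$ for a fixed vector $x$ with $N(x)>0$.*

*Proof.* The equality case is the definition of $t_n$.

By separability, $N=\sup_i|x_i^*|$ for a sequence of continuous linear functionals. The variable $\max_{i\le d}|x_i^*(X_0)|$ has the law of a seminorm on $(\mathbb R^d,\gamma_d)$. Adding $|x|/d$ makes this seminorm a norm, and the resulting laws converge weakly to that of $N(X_0)$. The event in (11) is defined by an open condition, so by the portmanteau theorem it suffices to treat the setting of Section 2.

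In that setting we may write $N(X_j)=R_j=a^{-1}(|g_j|)$, with $g_j$ iid standard normal. We prove, for every $t>0$, that
$$
\mathbb P\Big(\sum_{j=1}^nR_j^2<\frac{nt^2}{c^2}\Big)\le\mathbb P\Big(\sum_{j=1}^ng_j^2<\frac{n\,a(t)^2}{c^2}\Big). \tag{12}
$$
Integrating over $t=R_0$ then gives (11).

If $c^2\ge n$, the event on the left forces $R_j<t$ for all $j$. As $a(u)/u$ increases, $|g_j|\le a(t)R_j/t$, and (12) follows.

Let $c\ge2$, and define the odd increasing bijection
$$
J(s)=\int_0^s\exp\{3\kappa_t(r^2-\tfrac14)\}\,dr .
$$
Lemma 2.4 and Jensen's inequality give $a(ts)\le a(t)J(s)$ for $s>0$. So the event on the left of (12) implies that $(g_1,\dots,g_n)$ lies in
$$
A=\big\{a(t)\big(J(s_1),\dots,J(s_n)\big):|s|^2<n/c^2\big\}.
$$
The Lebesgue measure of $A$ is
$$
a(t)^n\int_{|s|^2<n/c^2}\exp\{3\kappa_t(|s|^2-n/4)\}\,ds .
$$
The integrand is at most one because $c\ge2$. Hence $A$ has no more volume than the Euclidean ball of radius $a(t)\sqrt n/c$. Among sets of given volume, the centred ball has the largest Gaussian measure. This proves (12). ∎

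Letting $n\to\infty$, the law of large numbers and Fatou's lemma give the following.

**Corollary 3.2.** *For every centred Gaussian element $X$ of a separable Banach space and every $c\ge2$,*
$$
\mathbb P\big(\|X\|>c\,(\mathbb E\|X\|^2)^{1/2}\big)\le\mathbb P(|g|>c).
$$

At $c=2$ this bound is $0.0455$, whereas the Gaussian concentration bound $1-\Phi(c-1)$ is $0.159$.

**Example 3.3 (A threshold is necessary).** On $\mathbb R^{1+d}$ take the norm $|x_1|+\delta|\omega|/\sqrt d$. Under the standard Gaussian measure it converges in $L^2$ to $|g|+\delta$ as $d\to\infty$. Moreover,
$$
c\big(\mathbb E(|g|+\delta)^2\big)^{1/2}-\delta=c+\delta\big(c\sqrt{2/\pi}-1\big)+O(\delta^2).
$$
So for $0<c<\sqrt{\pi/2}=1.253\ldots$, Corollary 3.2 fails for small $\delta$ and large $d$. Then (11) fails for large $n$. The best threshold valid for all norms and all $n$ therefore lies in $[\sqrt{\pi/2},2]$. It is strictly larger than the Hilbertian threshold of [16].

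**Example 3.4 (The normalization matters).** Let $\mathbb B$ be a standard Brownian bridge in $\mathbb R^d$, viewed as a field indexed by the unit sphere. Its supremum divided by its largest range is
$$
\frac{\sup_u|\mathbb B(u)|}{\sup_{u,v}|\mathbb B(u)-\mathbb B(v)|}.
$$
For $d=1$ this ratio is almost surely less than one, so its critical values are less than one. As $d\to\infty$, the law of large numbers gives $d^{-1}|\mathbb B(u)-\mathbb B(v)|^2\to|u-v|(1-|u-v|)$ uniformly. The ratio thus tends to one, and every rank-one critical value is exceeded with probability tending to one.

**Remark 3.5 (Relation to prior work).** Ehrhard's inequality becomes false for symmetric convex sets if $\Phi$ is replaced by $\Psi$; see Livshyts [9]. Proposition 2.2 bounds the defect along dilations. For the B-inequality [4], sharp stability is due to Putterman [13]. We know of no earlier estimate of the form of Proposition 2.3 for the S-inequality.

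Bakirov and Székely [1] and Ibragimov and Müller [6] showed that the scalar $t$-test is conservative under unequal variances, which is a different extremal problem. Our argument needs equally weighted independent copies in the denominator. It does not cover $\sum_jN(X_j-\bar X)^2$ or integrated bridge normalizers.

### 3.2. Testing for time-varying marginals

Let $S$ be compact and $B=C(S\times[0,b])$. Let $f(x)\in B$ be the function $(y,r)\mapsto e^{-r\,d_S(x,y)}$. For an $S$-valued array $(\mathbb X_{t,T})$ put $\zeta_T(u)=T^{-1/2}\sum_{t\le uT}f(\mathbb X_{t,T})$. We take as a hypothesis the conclusion of the invariance principle in [17, Section 3.1].

**Assumption 3.6.** *In the uniform norm, $\zeta_T-\mathbb E\zeta_T$ converges weakly to a continuous centred Gaussian process $\zeta$ with*
$$
\operatorname{cov}\big(\zeta(u,e),\zeta(u',e')\big)=\int_0^{u\wedge u'}\sigma_\eta(e,e')\,d\eta,\qquad e,e'\in S\times[0,b].
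$$

The long-run covariance $\sigma_\eta$ may vary with $\eta$. We obtain approximate copies of $\zeta$ from orthogonal sign patterns, as in balanced half-sampling [10]. Let $\rho_0\equiv1,\rho_1,\dots,\rho_n$ be left-continuous $\pm1$-valued step functions of period one that are orthonormal on $[0,1]$, for instance Walsh functions. For $M\in\mathbb N$, with $\bar f_T$ the sample mean, put
$$
\zeta_T^{(j)}(u)=\frac1{\sqrt T}\sum_{t\le uT}\rho_j(Mt/T)\big(f(\mathbb X_{t,T})-\bar f_T\big).
$$

Let $\mathsf Cx(u)=x(u)-ux(1)$. Let $N$ be a seminorm on paths that is continuous for the uniform norm, and set $Q_{T,j}=N(\mathsf C\zeta_T^{(j)})$. Up to $O(T^{-1/2})$, the choices of $Q_{T,0}$ include the supremum statistic of [17] and its $L^p$ versions, $p\ge1$, with a fixed reference measure.

**Corollary 3.7.** *Suppose that Assumption 3.6 holds, that all $\mathbb X_{t,T}$ have the same law, and that $N(\mathsf C\zeta)$ is not almost surely zero. Then, for $c\ge2$,*
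$$
\limsup_{M\to\infty}\,\limsup_{T\to\infty}\ \mathbb P\Big(Q_{T,0}>c\Big(\frac1n\sum_{j=1}^nQ_{T,j}^2\Big)^{1/2}\Big)\le\mathbb P(|t_n|>c).
$$

*Proof.* For fixed $M$, integration against a step function is continuous in the uniform norm. Hence the $\zeta_T^{(j)}$ converge jointly to
$$
\zeta^{j,M}(u)-\zeta(1)\int_0^u\rho_j(M\eta)\,d\eta,\qquad\text{where }\ \zeta^{j,M}(u)=\int_0^u\rho_j(M\eta)\,d\zeta(\eta).
$$
The subtracted term is annihilated by $\mathsf C$ for $j=0$, and is $O_p(1/M)$ for $j\ge1$.

Each $\zeta^{j,M}$ has the law of $\zeta$, so the Gaussian vectors $(\zeta^{j,M})_{j\le n}$ are tight in $M$. For $i\ne j$, the cross-covariances $\int_0^{u\wedge u'}(\rho_i\rho_j)(M\eta)\,\sigma_\eta(e,e')\,d\eta$ tend to zero by the Riemann–Lebesgue lemma. These vectors therefore converge to $n+1$ independent copies of $\zeta$.

A nonzero continuous seminorm of a Gaussian element has no atoms, so the boundary of the rejection region is null in the limit. Theorem 3.1 now applies. ∎

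The test is in general conservative, since $N(\mathsf C\zeta)$ need not be the modulus of a single Gaussian variable.

### 3.3. Confidence intervals for local discrepancies

Fix adjacent windows $(u-h,u]$ and $(u,u+h]$ in $[0,1]$. Suppose that on each window the marginal law and $\sigma_\eta$ are constant. Both may differ between the windows. Call the two laws $\mu_-$ and $\mu_+$, and put $V=\int f\,d(\mu_+-\mu_-)\in B$.

Divide each window into $n+1$ equal blocks. Let $\Delta_i$ be the mean of $f(\mathbb X_{t,T})$ over the $i$th right block minus its mean over the $i$th left block. Take an orthogonal matrix $(O_{ji})_{0\le i,j\le n}$ with $O_{0i}=(n+1)^{-1/2}$, and set
$$
\hat V_j=(n+1)^{-1/2}\sum_{i=0}^nO_{ji}\Delta_i .
$$
For scalar data, normalization by such orthonormal contrasts is standard [11].

**Corollary 3.8.** *Let Assumption 3.6 hold in this setting. Let $N$ be a continuous seminorm on $B$ such that $N(\zeta(u+h)-\zeta(u-h))$ is not almost surely zero. Then, for $c\ge2$,*
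$$
\liminf_{T\to\infty}\ \mathbb P\Big(\big|N(\hat V_0)-N(V)\big|\le c\Big(\frac1n\sum_{j=1}^nN(\hat V_j)^2\Big)^{1/2}\Big)\ge\mathbb P(|t_n|\le c).
$$

*Proof.* The variables $\sqrt T(\Delta_i-V)$ converge jointly to iid centred Gaussian elements of $B$. Each limit is distributed as a positive multiple of $\zeta(u+h)-\zeta(u-h)$. By orthogonality, the same is true of $\sqrt T(\hat V_0-V,\hat V_1,\dots,\hat V_n)$. Apply Theorem 3.1 as above, and use $|N(\hat V_0)-N(V)|\le N(\hat V_0-V)$. ∎

For the supremum norm, $N(V)$ is the integral probability semi-metric of [17], which is a metric when $S$ has the ball property. The interval uses the same critical value whether or not $\mu_+=\mu_-$, even though the limit law of $N(\hat V_0)-N(V)$ changes at that boundary.

The same argument applies whenever an estimation error and $n$ resampled errors converge jointly to iid Gaussian elements. In that situation Theorem 3.1 extends the Student intervals of Lam's cheap bootstrap [8] to confidence balls in any norm, including uniform confidence bands, with any fixed number of resamples.
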